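# Minimal Dominating Set problem studied by heat bath dynamics: the onset of metastability on regular random graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Replica Symmetry. 3 High temperature theory. 4 Low temperature theory. 5 Discussion. A Properties of the regular random graph.

**Abstract.** The cavity method predicts that the heat bath dynamics on the dominating sets of a regular random graph, started in equilibrium, stops relaxing at a cluster transition. We ask how far the temperature can be lowered if the dynamics has to relax from every start. For large fixed degree $d$ and $n\to\infty$ vertices, the limit is the inverse temperature $\beta_m=\ln d-\ln\ln\ln d$, up to a window of width $o(1/\ln\ln d)$. We prove three statements. 1) For $\beta$ below the window the mixing time is $e^{o(n)}$. From every start, the energy and the overlap are close to their replica symmetric values outside a set of times of bounded length. 2) For every $\beta$ above the window the mixing time is exponential in $n$. 3) In an interval above the window an equilibrium start still relaxes in bounded time. Ergodicity is therefore lost strictly before the equilibrium relaxation time diverges.

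## 1 Introduction

Spin glass theory treats an optimization problem as a Gibbs measure and describes how its solution space changes on cooling. For the accompanying dynamics there are three basic questions. (1) Down to what temperature does it forget a typical equilibrium configuration? (2) Down to what temperature does it forget every configuration? (3) Are the two temperatures equal?

For the minimal dominating set (MDS) problem, Habibulla [1] studied the first question, building on the replica symmetric theory of [2]. That work computes a cluster transition $\beta_d$ by population dynamics for degrees 3 to 10. For degree 5 it also runs two independent heat bath processes from one equilibrium configuration, and finds that the decay time of their overlap diverges at $\beta_d$. This is interpreted as the point where ergodicity breaks. Here we answer the second and third questions for large degree.

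A set $x$ of occupied vertices is *dominating* if every other vertex has a neighbor in $x$. An empty vertex with exactly one occupied neighbor $v$ is a *private neighbor* of $v$. Let $G$ be a uniformly random $d$-regular graph on a set $V$ of $n$ vertices, and put

$$
\ell=\ln d,\qquad z=e^{-\beta},\qquad p=\frac z{1+z},\qquad \mu=d\ln(1+z).
$$

The Gibbs measure on dominating sets is $\pi_\beta(x)=z^{|x|}/Z_\beta$. In the heat bath dynamics $X_t$, every vertex has a Poisson clock of rate one. When its clock rings, the vertex is made occupied with probability $p$. Otherwise it is made empty, unless this would destroy domination. Write $P_t(x,\cdot)$ for the law of $X_t$ started at $x$, and $t_{\rm mix}$ for the worst-case total variation mixing time.

Let $\rho=\rho(\beta)$ be the replica symmetric energy density, defined in Section 2. For a law $\nu$ on dominating sets, define

$$
\Delta(\nu)=\frac1n\max_{Y\subseteq V}\ \mathbb E_{X\sim\nu}\Big|\,|X\cap Y|-\rho|Y|\,\Big| .
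$$

If $\Delta(\nu)$ is small, the energy density $|X|/n$ is near $\rho$, and the overlap $|X\cap X'|/n$ of two independent samples is near $\rho^2$.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $d_0$ such that, for fixed $d\ge d_0$ and fixed $\beta$, the following hold with high probability as $n\to\infty$.*

*(a) If $\mu\ge\ln\ln d+\eta$, then $t_{\rm mix}=e^{o(n)}$. Moreover, for every $\delta>0$ and every start $x$, the set $\{t\ge0:\Delta(P_t(x,\cdot))>\delta\}$ has Lebesgue measure at most $C(d,\beta,\delta)$.*

*(b) If $\mu\le\ln\ln d-\eta$, then $t_{\rm mix}\ge e^{c\beta n}$, where $c=c(d,\eta)>0$. There are a set $K$ of $(1+o_d(1))n\ell/d$ vertices and a start from which, with probability at least $1-e^{-c\beta n}$, we have $|K\setminus X_t|\le\ell^{-4}|K|$ for all $t\le e^{c\beta n}$.*

*(c) If $\mu\ge\ln\ln d-1$, then for every $\delta>0$ there is $t_0(d,\beta,\delta)$ such that $\mathbb E_{x\sim\pi_\beta}\Delta(P_t(x,\cdot))\le\delta$ for all $t\ge t_0$.*

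The value $\mu=\ln\ln d\pm\eta$ corresponds to $\beta=\beta_m\mp(\eta+o_d(1))/\ln\ln d$. Parts (b) and (c) both apply when $\ln\ln d-1\le\mu\le\ln\ln d-\eta$. In that interval the overlap experiment of [1] relaxes in bounded time, although the mixing time is exponential.

The threshold is the melting point of the nearly optimal solutions. A typical member of such a solution has about $\ell^2$ private neighbors. Removing it gains a factor $1/z=d^{1-o(1)}$. It can only be removed when thermally occupied vertices cover all its private neighbors, which has probability about $(1-e^{-\mu})^{\ell^2}$. The two factors balance at $e^{-\mu}=1/\ell$. The main work is to show that no other state survives to a higher temperature.

Earlier rigorous results that apply to this model concern much higher temperatures. At $\beta=0$, Bezáková et al. [3] approximately count the dominating sets of regular graphs of large degree, and the theorem of Hermon, Sly and Zhang [4] gives rapid mixing. We know of no earlier result locating the onset of exponential mixing for dominating sets.

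Related questions have been studied for other models on regular random graphs. For independent sets, rapid mixing beyond tree uniqueness is proved in [5], and sampling throughout non-reconstruction is treated in [6]. For the Potts ferromagnet, metastability begins at the uniqueness threshold itself [7,8]. Montanari and Semerjian [9] relate equilibrium relaxation to point-to-set correlations. The idea that deep states persist above the dynamical temperature comes from Barrat, Burioni and Mézard [10] for spherical spin glasses. Ben Arous and Jagannath [11] prove metastability results in that setting.

The paper is organized as follows. Section 2 recalls the belief propagation (BP) equation. Section 3 shows that BP has only its uniform solution at high temperature, and deduces (a) and (c). Section 4 constructs the traps of (b). Section 5 discusses the results, and Appendix A proves the random graph estimates.

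Throughout, $n\to\infty$ before $d\to\infty$. In Sections 2, 3.1 and 4 and the appendix, $o(1)$ refers to $d\to\infty$, and constants $C$ depend only on $\eta$. The symbols $o_n(1)$, $o(n)$ and $n^{O(1)}$ refer to fixed $d$. We write $\mathrm{ent}(q)\le q\ln(e/q)$ for binary entropy and $\mathrm{KL}$ for relative entropy.

## 2 Replica Symmetry

Consider a directed edge $i\to j$ of a finite tree, possibly with a frozen boundary. In the branch of $i$ define three weights:

- $Z^+$, with $i$ occupied;
- $Z^0$, with $i$ empty and dominated within the branch;
- $Z^*$, with $i$ empty and its constraint dropped.

They are proportional to the messages $p^{(1,\cdot)},p^{(0,0)},p^{(0,1)}$ of [1]. With products over the children $k$ of $i$,

$$
Z^+=z\prod_k(Z_k^++Z_k^*),\qquad Z^*=\prod_k(Z_k^++Z_k^0),\qquad Z^0=Z^*-\prod_kZ_k^0 .
$$

We use the coordinates $\xi=(s,h)$, where $e^s=1+Z^+/Z^0$ and $e^h=(Z^++Z^*)/(Z^++Z^0)$. Let $(S,H)_{i\to j}=\sum_{k\in\partial i\setminus j}\xi_{k\to i}$, and put $R=ze^H$ and $U=e^{-S}$. The BP equation is $\xi_{i\to j}=F(S_{i\to j},H_{i\to j})$, where $F$ is given by

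$$
s=\ln\Big(1+\frac R{1-U}\Big),\qquad h=-\ln\Big(1-\frac U{1+R}\Big). \tag{1}
$$

A single subscript, as in $S_i,H_i,R_i,U_i$, means that all $d$ neighbors are used. Vertex $i$ is occupied with probability $\rho_i=R_i/(1+R_i-U_i)$. Given this, its neighbor $a$ is private with probability $1-e^{-h_{a\to i}}$.

Differentiating (1) gives

$$
\frac{\partial s}{\partial H}=\frac R{1+R-U}\le1,\qquad 
\frac{\partial s}{\partial S},\ \frac{\partial h}{\partial S},\ \frac{\partial h}{\partial H}\in\Big[-\frac U{1-U},\,0\Big]. \tag{2}
$$

Start from any messages with $s>0$ and $h\ge0$. Three iterations of (1) give successively

$$
s\ge\ln(1+z),\qquad h\le\kappa:=-\ln\big(1-(1+z)^{1-d}\big),\qquad s\le s_{\max}(d,\beta).
$$

Call this compact range $\mathcal M$.

There is exactly one *uniform* solution, meaning one with the same message on every edge. Indeed, by (2) the first equation in (1) determines $s$ as a continuous increasing function of $h$. The right side of the second equation is then positive and decreasing in $h$. The occupation probability of this solution is $\rho(\beta)$. It is continuous in $\beta$, by uniqueness and compactness.

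The uniform solution is strongly unstable under iteration when $\ln\ell-1\le\mu\le\ell/2$. There $S=(1+o(1))\mu e^H$ and $H=(1+o(1))de^{-S}$, which force $H>1/2$. The Jacobian determinant of the iteration is then at least $(1-o(1))SH\to\infty$. So part (a) cannot be obtained by contracting the tree recursion, and we must use the global structure of $G$.

## 3 High temperature theory

We first classify the solutions of BP that can occur on $G$. We then show that a law which dissipates little free energy produces such a solution. Finally, we use heating and cooling cycles to exclude exponential bottlenecks.

### 3.1 Belief propagation has only the uniform solution

Let $A$ be the adjacency operator and $N[a]$ the closed neighborhood of $a$. For $f:V\to[0,1]$, put

$$
N_0^f(a)=\prod_{u\in N[a]}(1-f_u),\qquad N_1^f(a)=\sum_{v\in\partial a}f_v\prod_{u\in N[a]\setminus v}(1-f_u).
$$

If each $u$ is occupied independently with probability $f_u$, these are the probabilities that $a$ is undominated and that $a$ is a private neighbor. In the next lemma, $\mathbb E$ and $\mathrm{Var}$ refer to a uniformly chosen vertex.

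**Lemma 2.** *For large $d$, with high probability, the following hold for all $f,g:V\to[0,1]$, up to additive errors $o_n(1)$.*

*(G1) $\mathrm{Var}(Af)\le9d\,\mathrm{Var}(f)$.*

*(G2) If $f+g\le1$ and $\varphi=\mathbb Ef\le1/4$, then for each fixed $\theta>0$,*

$$
\theta\,\mathbb E[f\,Ag]\le\frac{(e^\theta-1)\,d\varphi\,\mathbb Eg}{1-2\varphi}+\mathrm{ent}(\varphi)+\mathrm{ent}(\mathbb Eg).
$$

*(G3) With $T=d\,\mathbb Ef$ and $w_i=d\,\mathbb EN_i^f$,*

$$
w_1\le(\min\{T,\ell\}+3)(T\ell+w_0\ln\ell+2).
$$

The proof is in Appendix A. Fix a sequence $G_n$ with these properties and with $o(n)$ cycles of each fixed length.

A *limit state* is a subsequential local weak limit of $(G_n,x_n)$, seen from a uniform root $o$, where the sets $x_n$ are deterministic. It is a random subset of the $d$-regular tree. A *solution* over a limit state is a measurable, isomorphism-equivariant assignment of messages in $\mathcal M$ that satisfies (1) almost surely.

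Bounded equivariant functions can be approximated by local ones. Hence (G1)–(G3) hold for them without error terms, with $\mathbb E$ denoting expectation at the root. This way of passing random graph inequalities to the tree follows [12]. We also use the symmetry of the two ends of a uniform edge. By (G1), a vertex set of density $\varphi$ satisfies

$$
\mathbb P(o\text{ has at least }k\text{ neighbors in the set})\le\frac{36d\varphi}{k^2}\qquad(k\ge2d\varphi). \tag{3}
$$

**Proposition 3.** *Let $d\ge d_0(\eta)$ and $\mu\ge\ln\ell-1$. A solution over a limit state is uniform if either*

*(i) $\mu\ge\ln\ell+\eta$, or*

*(ii) $d\,\mathbb E[\rho_oH_o]\le2\ell^{7/4}$.*

**Proof.** Suppose first that $\mu\ge3\ell$, so that $U/(1-U)\le3d^{-3}$. By (2), the essential oscillations $a$ of $s$ and $b$ of $h$ satisfy $b\le3d^{-2}(a+b)$ and $a\le db+3d^{-2}a$. Both therefore vanish.

Now let $\mu\le3\ell$. Then $\kappa\le3/\ell$ and $dz=\mu+o(1)$. Fix $\gamma=1/100$ and define

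$$
\sigma_v=\ln\big(1+ze^{(H_v-\kappa)_+}\big),\qquad \Sigma_a=\sum_{v\in N[a]}\sigma_v,\qquad g_a=\frac{U_a}{1+R_a},\qquad \lambda=d\,\mathbb Eg .
$$

By (1), each of $s_{v\to a}$, $\ln(1+R_{v\to a})$ and $\ln(1+R_v)$ lies between $\sigma_v$ and $(1+C/\ell)\sigma_v$. It follows that

$$
g_a\le h_{a\to v}\le(1+C/\ell)\min\big\{e^{s_{v\to a}}g_a,\ e^{\sigma_v-\Sigma_a}\big\}. \tag{4}
$$

Also $g_a\ge e^{-(1+C/\ell)\Sigma_a}$. Splitting according to whether $\Sigma\le\ell$ gives

$$
d\,\mathbb Ee^{-\Sigma}\le C\lambda+1. \tag{5}
$$

*Step 1: the typical field is small.* We have $H\ge Ag$, $\mathbb EAg=\lambda$ and $\mathrm{Var}(Ag)\le27\lambda/\ell$. Suppose $\lambda>4\ln\ell$. Then $\{H\le\lambda/2\}$ has density at most $1/\ell$. By (3), the vertices with at least $d/2$ neighbors in this set have density at most $144/(d\ell)$. Every other vertex has $S\ge(d/2)\ln(1+z\ell^2/2)\ge\ell^2$. This gives $\lambda<1$, a contradiction. Hence

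$$
\lambda\le4\ln\ell,\qquad \mathbb P(|Ag-\lambda|\ge\gamma/2)\le C\ln\ell/\ell. \tag{6}
$$

*Step 2: intermediate fields are rare.* Let $y\ge\lambda+\gamma/2$. Apply (G2) to $g'=\ell g/6\le1/2$ and $f'=(1-g')\mathbf 1\{Ag\ge y\}$. Here $\varphi=\mathbb Ef'\ge\mathbb P(Ag\ge y)/2$ and $\mathrm{ent}(\mathbb Eg')\le\ell^3/d$. So either $\varphi\le\ell^3/d$, or

$$
\frac\ell6\Big(\theta y-\frac{(e^\theta-1)\lambda}{1-2\varphi}\Big)\le\ln\frac1\varphi+2 .
$$

By (6), $\varphi\le C\ln\ell/\ell$. The choice $y=\lambda+\gamma/2$, $\theta=\ell^{-1/4}$ gives $\mathbb P(Ag\ge y)\le e^{-\sqrt\ell}$. The choice $y=10\ln\ell$, $\theta=1$ forces $\varphi\le\ell^3/d$.

Call $v$ *frozen* if $\sigma_v>1/\ell$, and *heavy* if $H_v>11\ln\ell$. A frozen vertex has $H_v\ge\ell/2$, so it is heavy. If $v$ is not frozen, (4) gives $H_v\le(1+C/\ell)(Ag)_v$. Therefore

$$
\mathbb P(\text{not frozen},\ H\ge\lambda+\gamma)\le e^{-\sqrt\ell},\qquad 
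\mathbb P(\text{heavy, not frozen})\le2\ell^3/d. \tag{7}
$$

*Step 3: the heavy vertices carry little mass.* Put $\tau_v=\ln(1+z)$ for heavy $v$, and $\tau_v=\sigma_v$ otherwise. Then $A\tau\ge\mu$ and $\tau\le z\ell^{11}$. Let

$$
f=1-e^{\tau-\sigma},\qquad m=d\,\mathbb E\tau\ge\mu,
$$

and define $T,w_0,w_1$ from $f$ as in (G3). The second upper bound in (4) and edge symmetry give

$$
\mathbb E[fH]\le(1+o(1))\,\mathbb E\big[e^{-A\tau}N_1^f\big]. \tag{8}
$$

The right side is at most $6/\ell$, and $fH\ge1/4$ at frozen vertices. With (7), this shows that the heavy vertices have density $o(1)$. From (6) and (7) we then obtain

$$
(1-o(1))e^{-\gamma}\le\frac m{\mu e^\lambda}\le(1+o(1))e^\gamma,\qquad 
\mathrm{Var}(A\tau)\le9d\,\mathbb E\tau^2\le\frac{Cm^2}d. \tag{9}
$$

Chebyshev's inequality, used separately above and below $A\tau=m/2$, yields

$$
d\,\mathbb E\big[e^{-A\tau};\ A\tau\le m-1/m\big]\le Cm^4e^{-m/2}+Ce^{-\mu}=o(1). \tag{10}
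$$

Next, $N_0^f=e^{-\Sigma+\tau+A\tau}\le1$. Splitting at $A\tau=m+1$ and using (5) and (9), we get

$$
e^{-m}w_0\le C\ln\ell. \tag{11}
$$

The function $f$ is supported on heavy vertices. Those with $H<\ell-5\ln\ell$ have $\sigma\le4\ell^{-4}$, so by (7) they contribute $o(1)$ to $T$. Thus

$$
d\,\mathbb E[fH]\ge(1-o(1))\ell T-o(\ell). \tag{12}
$$

On the other hand, (8) and (10) bound the left side by $(1+o(1))e^{-m}w_1+o(1)$. Inserting (G3) and (11), and dividing by $\ell$, gives

$$
T\le(1+o(1))\,e^{-\mu}(\min\{T,\ell\}+3)\,T+o(1)(T+1). \tag{13}
$$

This is where the threshold enters. Under (i), $e^{-\mu}(\min\{T,\ell\}+3)\le e^{-\eta}+o(1)$. Under (ii), the inequality $f_v\le\rho_v$ and (12) give $T\le3\ell^{3/4}$, so the same coefficient is $o(1)$. In both cases $T=o(1)$. A union bound now gives $w_0\ge d/2$, and (11) becomes

$$
e^{-m}\le C\ln\ell/d. \tag{14}
$$

*Step 4: the remaining fluctuations vanish.* Put $\varepsilon=d^{-0.9}$ and

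$$
E_1=\{H\le\lambda-\gamma\},\qquad E_2=\{A\mathbf 1_{E_1}\ge\gamma d\},\qquad E_3=\{H>\ell/20\}.
$$

By (9) and (14), every $i\notin E_2$ has $S_{i\to j}\ge(1-o(1))(1-\gamma)e^{-2\gamma}\ell\ge0.95\ell$ for all neighbors $j$. Call the vertices of $E_2\cup E_3$ *bad*, and let $b$ be their density. At every other vertex the arguments of $F$ lie in the convex set

$$
\Omega=\{S\ge0.95\ell,\ H\le\ell/20\}.
$$

On $\Omega$, both coordinates of $F$ and its Lipschitz constant are at most $\varepsilon$.

Let $\tilde\xi$ be $\xi$ with both coordinates truncated from above at $\varepsilon$, and let $(\tilde S_i,\tilde H_i)=\sum_k\tilde\xi_{k\to i}$. For a random vector, write $\mathrm{sd}$ for its $L^2$ distance from its mean. Put $\alpha=\mathrm{sd}(\tilde\xi)$ and $\Gamma=\mathrm{sd}(\tilde S,\tilde H)$.

We compare the edge function $\tilde\xi_{i\to j}$ with the vertex function

$$
\hat\xi_i=F\big(\mathrm{proj}_\Omega((S_i,H_i)-\mathbb E\tilde\xi)\big).
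$$

If neither $i$ nor $j$ is bad, then $|\tilde\xi_{i\to j}-\hat\xi_i|\le\varepsilon|\tilde\xi_{j\to i}-\mathbb E\tilde\xi|$. If $i$ has no bad neighbor, then $(S_i,H_i)=(\tilde S_i,\tilde H_i)$. Hence

$$
\|\tilde\xi-\hat\xi\|_2\le\varepsilon\alpha+C\varepsilon\sqrt b,\qquad 
\mathrm{sd}(\hat\xi)\le\varepsilon\Gamma+C\varepsilon\sqrt{db}.
$$

The triangle inequality and (G1) give

$$
\alpha\le\mathrm{sd}(\hat\xi)+\|\tilde\xi-\hat\xi\|_2,\qquad 
\Gamma\le3\sqrt d\,\mathrm{sd}(\hat\xi)+d\|\tilde\xi-\hat\xi\|_2 .
$$

Since $\varepsilon\sqrt d=o(1)$, these four inequalities imply

$$
\alpha\le2\varepsilon\Gamma+C\varepsilon\sqrt{db},\qquad \Gamma^2\le Cd^{0.2}\,b. \tag{15}
$$

We now bound $b$ in terms of $\Gamma$. Since $g\le e^{-A\tau}$, (10) and (14) give $\mathbb E\tilde H\ge d\,\mathbb E\min\{g,\varepsilon\}\ge\lambda-o(1)$. Thus $\mathbb P(E_1)\le C\Gamma^2$. Also $\mathbb P(E_1)=o(1)$ by (6). By (3),

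$$
y:=\mathbb P(E_2)\le\min\{C\Gamma^2,1\}/d .
$$

Let $E_4=\{\tilde S\le m-1\}$. Since $\tilde S\ge A\tau$, we have $\mathbb P(E_4)\le\min\{\Gamma^2,Cm^2/d\}$, where $m\le C\ell^5$ by (6) and (9).

The message $h_{a\to v}$ is at most $C\ln\ell/d$ for $a\notin E_4$, at most $\varepsilon$ for $a\notin E_2$, and at most $3/\ell$ always. A vertex of $E_3$ therefore has at least $d^{0.9}$ neighbors in $E_4$, or at least $\ell^2/100$ neighbors in $E_2$. By (3), the first event has probability at most $36d^{-0.8}\Gamma^2$.

Let $\varphi$ be the density of vertices outside $E_2$ for which the second event holds. Then $\varphi\le100dy/\ell^2\le1/4$. If $\varphi>y$, then $y>0$, and (G2) with $\theta=1+\ln(1/(dy))\ge1$ gives

$$
\theta\ell^2/100\le2e+2\ln(e/y)=2e+2\theta+2\ell,
$$

which is false. So $\varphi\le y$, and $b\le2y+36d^{-0.8}\Gamma^2\le Cd^{-0.8}\Gamma^2$.

Together with (15) this gives $b\le Cd^{-0.6}b$. Hence $b=\Gamma=\alpha=0$, and the messages are almost surely constant. ∎

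### 3.2 Relaxation of the heat bath dynamics

We use Holley's free energy method [13], extended to trees by Shriver [14]; see also the locally stationary distributions of [15]. With $x$ ranging over dominating sets, define

$$
\mathcal D_\beta(\nu)=\sum_x\sum_{v\notin x}\Big(\sqrt{\nu(x\cup v)}-\sqrt{z\,\nu(x)}\Big)^2 .
$$

The inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ shows that the law $\nu_t$ of $X_t$ satisfies

$$
\frac{d}{dt}\mathrm{KL}(\nu_t\|\pi_\beta)\le-\frac4{1+z}\,\mathcal D_\beta(\nu_t),\qquad 
0\le\mathrm{KL}(\nu_t\|\pi_\beta)\le(|\beta|+\ln2)\,n. \tag{16}
$$

Let $\mathcal P$ be the family of dominating sets with at least $\ell^{7/4}n/d$ private neighbors in total.

**Proposition 4.** *Let $d\ge d_0(\eta)$, and let $I$ be a compact interval of values of $\beta$ on which $\mu\ge\ln\ell-1$. For every $\delta>0$ there is $\epsilon>0$ such that the following holds for all large $n$ and all $\beta\in I$. If $\mathcal D_\beta(\nu)\le\epsilon n$, and either $\mu\ge\ln\ell+\eta$ or $\nu(\mathcal P)\le\epsilon$, then $\Delta(\nu)\le\delta$.*

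**Proof.** Otherwise there are counterexamples $\nu_n$ along a subsequence, with $\epsilon_n\to0$ and $\beta_n\to\beta$, all satisfying the same alternative. By Cauchy–Schwarz,

$$
\sum_x\sum_{v\notin x}|\nu_n(x\cup v)-z\nu_n(x)|=o(n).
$$

Let $K_{v,r}$ resample the ball of radius $r$ about $v$ from its conditional law under $\pi_\beta$. Each admissible pattern in the ball is joined to the fully occupied pattern by boundedly many single additions. Hence, for fixed $r$,

$$
\frac1n\sum_v\|\nu_n-\nu_nK_{v,r}\|_{\rm TV}\to0. \tag{17}
$$

Let $\phi_v$ be a bounded local function and put $\phi_v^r=K_{v,r}\phi_v$. If $u$ is far enough from $v$, then $\phi_u-\phi_u^r$ is unaffected by $K_{v,r}$. So $\mathbb E_{\nu_n}[(\phi_u-\phi_u^r)(\phi_v-\phi_v^r)]$ is bounded in absolute value by a constant times the $v$th term of (17). Consequently, uniformly in $Y\subseteq V$,

$$
\frac1n\sum_{v\in Y}(\phi_v-\phi_v^r)\to0\quad\text{in }L^2(\nu_n). \tag{18}
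$$

Pass to a subsequence on which the empirical local law of $(G_n,X)$, with $X\sim\nu_n$, converges in distribution to a random law $L$. By Skorokhod's representation, $L$ is almost surely a limit state. By (17), its average $\bar L$ is a Gibbs measure on the tree.

For a configuration on the tree, let $\xi^r_{i\to j}$ be the message obtained by freezing the vertices at depth at least $r$ in the branch of $i$. For $r\ge5$ these messages lie in $\mathcal M$, and $\xi^{r+1}$ is obtained from $\xi^r$ by (1).

They converge $\bar L$-almost surely. To see this, condition on all vertices at distance at least $r$ from $\{i,j\}$. Intersect the event that all neighbors of $j$ other than $i$ are occupied with each of the events "$j$ occupied", "$j$ empty" and "$i,j$ empty". The three conditional probabilities are in the ratio

$$
z(Z^++Z^*):(Z^++Z^0):Z^0 .
$$

They are reverse martingales in $r$, and they are bounded away from zero because the messages lie in $\mathcal M$. Their ratios determine $\xi^r_{i\to j}$ continuously, which proves convergence.

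The limit is therefore a solution over almost every $L$. Under the first alternative, condition (i) of Proposition 3 holds. Under the second, let $\phi_v$ count the private neighbors of $v$, with $\phi_v=0$ when $v$ is empty. Apply (18) with $Y=V$ and let $r\to\infty$. For almost every $L$ we get

$$
d\,\mathbb E_L\Big[\rho_o\sum_{a\in\partial o}(1-e^{-h_{a\to o}})\Big]\le\ell^{7/4},
$$

which implies (ii). In both cases the solution is uniform.

Finally take $\phi_v=\mathbf 1\{v\in X\}$. We have shown that $\phi_o^r\to\rho$ almost surely under $\bar L$. By (18), $\Delta(\nu_n)\to0$, a contradiction. ∎

**Proof of the relaxation statement in Theorem 1(a).** By (16), $\int_0^\infty\mathcal D_\beta(\nu_t)\,dt\le C(\beta)n$ for every start. The times with $\mathcal D_\beta(\nu_t)>\epsilon n$ thus have measure at most $C(\beta)/\epsilon$. Proposition 4 applies at all other times. ∎

For part (c) we need the following estimate, proved in Appendix A.

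**Lemma 5.** *If $d$ is large and $|\mu-\ln\ell|\le1$, then with high probability $\pi_\beta(\mathcal P)=o_n(1)$.*

**Proof of Theorem 1(c).** Average (16) over $x\sim\pi_\beta$. There is $t\le t_0$ with $\mathbb E_x\mathcal D_\beta(P_t(x,\cdot))\le C(\beta)n/t_0$. If $\mu<\ln\ell+\eta$, stationarity and Lemma 5 also give $\mathbb E_xP_t(x,\mathcal P)=o_n(1)$. For large $t_0$, Markov's inequality and Proposition 4, used with $\delta/2$, give $\mathbb E_x\Delta(P_t(x,\cdot))\le\delta$. This expectation is nonincreasing in $t$, because $\Delta$ is convex and $\pi_\beta$ is stationary. ∎

### 3.3 Heating and cooling cycles

It remains to prove $t_{\rm mix}=e^{o(n)}$ when $\mu\ge\ln\ell+\eta$. We heat a configuration slowly and then cool it again. As the cycle is made hotter, its output moves in small steps from the initial configuration to one that does not depend on it. Every cycle costs little work, and this prevents the outputs from concentrating on a bottleneck.

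Fix $\delta\in(0,1/2)$ and choose $\beta_0<\beta$ with $e^{\beta_0}\le\delta$. On $[-\omega,\omega]$ use the schedule

$$
b(t)=\beta_0+(\beta-\beta_0)|t|/\omega .
$$

All runs use the same Poisson clocks, with uniform marks deciding the updates. The run with parameters $(u,Q)$ ignores the rings in $[-u,u]$ and occupies the set $Q$ at time 0. We allow $Q\ne\emptyset$ only when $u=0$. Let $\Phi_{u,Q}(x)$ be its final state from the start $x$, and let its *work* be

$$
W=\int_{u\le|t|\le\omega}b'(t)\,|X_t|\,dt .
$$

Note that $\Phi_{\omega,\emptyset}(x)=x$, while $\Phi_{0,V}(x)$ does not depend on $x$.

*The work is small.* On each leg of the cycle, (16) holds with an additional term of at most $|b'|n$. Thus $\int\mathcal D_{b(t)}(\nu_t)\,dt\le C(\beta,\beta_0)n$ over the two legs, independently of $\omega$. The integral of $b'(t)\rho(b(t))$ over the two legs vanishes. By Proposition 4, we can fix $\omega$ so large that $\mathbb EW\le\delta n/2$ for all $x,u,Q$ and all large $n$.

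A vertex can acquire a disagreement between two runs only when its clock rings and there is a disagreement within distance two. Hence the effect of resampling one vertex's clock is dominated by a Yule process of rate $d^2$, run for time $2\omega$. Its second moment is bounded, so the Efron–Stein inequality gives $\mathrm{Var}\,W=O(n)$. Therefore $W\le\delta n$ with probability $1-O(1/n)$, uniformly in $x,u,Q$.

*The output moves in small steps.* Change $u$ by at most $\zeta$, or change $Q$ by at most $\zeta n$ vertices. By the same domination, the Hamming distance between the two outputs has mean at most $C(d,\omega)\zeta n$ and variance $O(n)$. So there is a list of $M$ parameter values, with $M$ independent of $n$, running from $(\omega,\emptyset)$ to $(0,V)$, whose consecutive outputs are within distance $\delta n$ with probability $1-o_n(1)$.

*The output does not concentrate.* We use Jarzynski's identity [16]. Start from $X\sim\pi_\beta$, and let $W_t$ be the work up to time $t$. If $\mathcal L_t$ is the generator at time $t$, the measure $q_t(y)=\mathbb E[e^{-W_t};X_t=y]$ solves

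$$
\partial_tq_t(y)=(q_t\mathcal L_t)(y)-b'(t)|y|\,q_t(y).
$$

The solution is $e^{-b(t)|y|}/Z_\beta$. Occupying $Q$ at time 0 increases it pointwise by a factor of at most $(1+e^{\beta_0})^n\le e^{\delta n}$, and the later evolution preserves this bound. So for every family $\mathcal N$ of configurations,

$$
\mathbb P\big(\Phi_{u,Q}(X)\in\mathcal N,\ W\le\delta n\big)\le e^{2\delta n}\pi_\beta(\mathcal N). \tag{19}
$$

Now take any $\mathcal A$ with $0<\pi_\beta(\mathcal A)\le1/2$. Let $\mathcal N$ consist of the dominating sets within distance $\delta n$ of both $\mathcal A$ and $\mathcal A^c$. Run the whole list from $X\sim\pi_\beta(\cdot\mid\mathcal A)$ and from $X'\sim\pi_\beta(\cdot\mid\mathcal A^c)$.

The two lists of outputs end at the same configuration, so together they join $X$ to $X'$. With probability at least $1/2$, all steps and all works are at most $\delta n$. In that case some output lies in $\mathcal N$. By (19),

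$$
\frac12\le2M\,e^{2\delta n}\,\frac{\pi_\beta(\mathcal N)}{\pi_\beta(\mathcal A)} .
$$

Two dominating sets $y,y'$ are joined through $y\cup y'$ by $|y\triangle y'|$ allowed flips. So each point of $\mathcal N$ is within distance $\delta n$ of the set $\partial\mathcal A$ of configurations in $\mathcal A$ that are one flip from $\mathcal A^c$. This gives

$$
\pi_\beta(\mathcal N)\le e^{(\mathrm{ent}(\delta)+|\beta|\delta)n}\,\pi_\beta(\partial\mathcal A).
$$

Since $\delta$ was arbitrary, $\pi_\beta(\partial\mathcal A)/\pi_\beta(\mathcal A)\ge e^{-o(n)}$, uniformly in $\mathcal A$. Every allowed flip has rate at least $\min\{p,1-p\}$. Cheeger's inequality [17] gives a spectral gap of at least $e^{-o(n)}$. As $\ln(1/\min_x\pi_\beta(x))=O(n)$, we conclude that $t_{\rm mix}=e^{o(n)}$. This completes the proof of Theorem 1(a). ∎

## 4 Low temperature theory

We first find dominating sets near the ground state by a second moment computation. We then show that such sets are traps, and finally bound the escape time.

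We work in the configuration model, a uniform matching of $dn$ half-edges. It is simple with probability bounded away from zero, and is then a uniform regular graph [18]. Fix $0<\delta\le\eta/40$, on which constants may now depend, and put

$$
k=\Big\lceil\frac nd(\ell-2\ln\ell+\delta)\Big\rceil,\qquad \alpha=\frac kn,\qquad T=d\alpha .
$$

### 4.1 Dominating sets near the ground state

We use balanced weights, in the manner of Achlioptas and Peres [19]. By the intermediate value theorem there is $y\in[\alpha(1-T^{-2}),\alpha]$ with

$$
y=\alpha(1-u),\qquad u:=(1-y)^d=(1+o(1))e^{-T}=(e^{-\delta}+o(1))\,\ell^2/d .
$$

Let $\mathcal Q$ be the law $\mathrm{Ber}(y)^{\otimes d}$ conditioned to be nonzero. Each of its coordinates has mean $\alpha$. With $\chi(c)=(\alpha-c)/(1-\alpha)$, its density relative to $\mathrm{Ber}(\alpha)^{\otimes d}$ is

$$
w(\mathbf c)=\frac{\prod_i(1+u\chi(c_i))-u\prod_i(1+\chi(c_i))}{1-u}\in[0,e^{2Tu}]. \tag{20}
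$$

For $|K|=k$, let $w(K)=\prod_vw(\mathbf c_v)$, where $\mathbf c_v$ records which half-edges of $v$ are matched into $K$. If $w(K)>0$, then $K$ is dominating.

We need one counting formula. Give the vertices finitely many types, with empirical law $q$. Label each half-edge by the type at its other end. Suppose $m_{ij}$ half-edges at type $i$ have label $j$, where $m_{ij}=m_{ji}$ and each $m_{ii}$ is even. Let $q^i$ be the empirical law of the labels at type $i$. A given labeling with these counts has probability

$$
\frac{\prod_{i<j}m_{ij}!\ \prod_i(m_{ii}-1)!!}{(dn-1)!!}.
$$

By Stirling's formula, up to polynomial factors this equals its probability under independent labels with laws $q^i$, multiplied by

$$
\exp\Big(-\frac{dn}2\sum_iq_i\,\mathrm{KL}(q^i\|q)\Big). \tag{21}
$$

**Lemma 6.** *Let $d$ be large and $|K|=|K'|=k$. Let $q$ be the joint law of their indicators at a uniform vertex, and $I(q)$ its mutual information. Then $\mathbb E[w(K)w(K')]\le n^{O(1)}e^{nI(q)}$. Consequently,*

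$$
\mathbb E\Big(\sum_Kw(K)\Big)^2\le n^{O(1)}\binom nk^2 .
$$

**Proof.** For a law $q'$ on $\{0,1\}^2$, put $\Psi=\mathbb E_{q'^{\otimes d}}[w(\mathbf c)w(\mathbf c')]$ and $D=d\,\mathrm{KL}(q'\|q)$. There are polynomially many count matrices, so by (21) it suffices to prove

$$
\ln\Psi\le D/2+I(q)\qquad\text{for every }q'. \tag{22}
$$

If $D>8Tu$, this follows from the bound in (20). Otherwise put $\zeta=d\|q'-q\|_1$. Recall that $\sum_i(\sqrt{q'_i}-\sqrt{q_i})^2\le\mathrm{KL}(q'\|q)$. Since $q$ has mass at most $2\alpha$ outside $(0,0)$, we get $\zeta^2\le CTD=o(1)$.

Let $e_1,e_2,e_3$ be the $q'$-expectations of $\chi(c)$, $\chi(c')$ and $\chi(c)\chi(c')$. Let $r$ be the correlation coefficient of $q$. Each of $d|e_1|$, $d|e_2|$ and $|de_3-rT/(1-\alpha)|$ is at most $\zeta$. By (20),

$$
(1-u)^2\Psi=(1+t_1)^d-u(1+t_2)^d-u(1+t_3)^d+u^2(1+t_4)^d,
$$

where

$$
\begin{aligned}
t_1&=ue_1+ue_2+u^2e_3,& t_2&=e_1+ue_2+ue_3,\\
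t_3&=ue_1+e_2+ue_3,& t_4&=e_1+e_2+e_3 .
\end{aligned}
$$

All $t_i\ge-1$, and the linear terms cancel: $t_1-ut_2-ut_3+u^2t_4=0$. The function $\psi(t)=(1+t)^d-1-dt$ is nonnegative for $t\ge-1$. Hence

$$
\Psi-1\le(1-u)^{-2}\big(\psi(t_1)+u^2\psi(t_4)\big).
$$

Here $d|t_1|\le3u\zeta+2u^2|r|T$ and $|dt_4-rT/(1-\alpha)|\le3\zeta$.

Suppose $r\le1-\delta/4$. The bound $\psi(t)\le(dt)^2e^{(dt)_+}$ gives

$$
\Psi-1\le Cu^{1+\delta/4}(\zeta^2+r^2T^2)\le D/2+o(1)\,\alpha r^2 .
$$

Since $I(q)\ge(\sqrt{q_{11}}-\alpha)^2\ge\alpha r^2/5$, (22) follows.

Suppose $r>1-\delta/4$. Then $\psi(t_4)\le e^{dt_4}\le(1+o(1))e^T$, so $\Psi-1\le(e^{-\delta}+o(1))\ell^2/d$. On the other hand,

$$
I(q)\ge q_{11}\ln\frac{q_{11}}{e\alpha^2}\ge(1-\delta/4-o(1))\,\ell^2/d .
$$

This proves (22) again. The last assertion holds because at most $n^{O(1)}\binom nk^2e^{-nI(q)}$ pairs have type law $q$. ∎

### 4.2 Construction of a trap

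Put $J=\lfloor n\ell^{-4}/d\rfloor$, so that $\sum_{j\le J}\binom kj\le\ell^{6J}$. Let $\mu_1=\ln\ell-\eta$, and define $p_1$ by $(1-p_1)^d=e^{-\mu_1}$.

Let $Y$ be a random subset of $V\setminus K$ that contains each vertex independently with probability $p$. For $\mathcal J\subseteq K$, let $\Theta_p(\mathcal J)$ be the probability that $(K\setminus\mathcal J)\cup Y$ dominates $V\setminus K$.

**Lemma 7.** *For large $d$, with high probability, there are sets $K,B$ with $|K|=k$ and $|B|=o(n)$ such that $K\cup B$ is dominating and*

$$
\Theta_p(\mathcal J)\le p^{(1+\eta/4)J}\qquad\text{for all }p\le p_1\text{ and all }\mathcal J\subseteq K\text{ with }|\mathcal J|=J. \tag{23}
$$

**Proof.** We combine planting [20] with Frieze's concentration argument [21]. Call a dominating set $K$ of size $k$ a *trap* if $\Theta_{p_1}(\mathcal J)\le d^{-(1+\eta/3)J}$ whenever $|\mathcal J|=J$. We first show that

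$$
\mathbb E[w(K);\ K\text{ is a trap}]\ge n^{-O(1)}. \tag{24}
$$

Use the two types given by $K$. Restrict to labelings in which $m_{11}$ is an even integer nearest to $dn\alpha^2$ and $m_{01}=dk-m_{11}$. By (21), their weighted probabilities agree, up to polynomial factors, with those of independent blocks $\mathbf c_v\sim\mathcal Q$. The restriction has probability $n^{-O(1)}$, by the local central limit theorem.

Require also that a fraction at least $u$ of the 1-labels outside $K$ are alone in their block. The typical fraction is $(1-y)^{d-1}>u$, so this fails with exponentially small probability. It now suffices to show that, given any such labeling, $K$ is a trap with probability at least $1/2$.

Expose the edges incident to $K$. At most a fraction $2T/(\delta d)$ of $K$ has more than $\delta d$ labels equal to 1. For any other member of $K$, the number of private neighbors is hypergeometric with mean at least $(1-\delta)du\ge(1-2\delta)\ell^2$. It is below $(1-3\delta)\ell^2$ with probability at most $e^{-\delta^2\ell^2/2}$.

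So with probability at least $3/4$, all but $k\ell^{-10}$ members of $K$ have at least $(1-3\delta)\ell^2$ private neighbors. On this event, for each $\mathcal J$ we can fix a set $\Lambda$ of $\lceil(1-4\delta)\ell^2J\rceil$ private neighbors of members of $\mathcal J$.

The remaining half-edges are matched uniformly. Take $p=p_1$ and note that $\ell J\le n\ell^{-3}/d$. By Chernoff's bound, each of the events

$$
|Y|>(\mu_1+\delta)n/d,\qquad |Y\cap\Lambda|\ge\delta|\Lambda|
$$

has probability at most $e^{-3\ell J}$.

If neither occurs, expose the remaining half-edges of $\Lambda\setminus Y$ one vertex at a time. At least $dn(1-3\ell/d)$ partners are always available. So each of these vertices has no neighbor in $Y$ with conditional probability at least $e^{-\mu_1-2\delta}=e^{\eta-2\delta}/\ell$. Therefore

$$
\mathbb E\,\Theta_{p_1}(\mathcal J)\le2e^{-3\ell J}+\exp\big(-(1-5\delta)e^{\eta-2\delta}\ell J\big)\le3d^{-(1+\eta/2)J}.
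$$

Markov's inequality and a union bound over the at most $\ell^{6J}$ sets $\mathcal J$ prove (24).

By (24), Lemma 6 and Cauchy–Schwarz, a trap exists with probability at least $n^{-O(1)}$. A function of the matching that changes by at most one under a switching deviates from its mean by $t$ with probability at most $2e^{-t^2/(dn)}$ [18, Theorem 2.19]. Apply this to the switching distance from the matchings that have a trap. With high probability, $G$ is within $n^{2/3}$ switchings of a multigraph $G'$ with a trap $K$.

Let $B$ be the set of vertices involved in these switchings. Then $K\cup B$ dominates $G$. If $(K\setminus\mathcal J)\cup Y$ dominates $V\setminus K$ in $G$, and $Y\supseteq B\setminus K$, then it also does so in $G'$. By Harris's inequality, passing from $G'$ to $G$ increases $\Theta_{p_1}$ by a factor of at most $p_1^{-|B|}=e^{o(n)}$. As $p_1\ge1/d$, this proves (23) for $p=p_1$.

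Finally, every increasing event satisfies $\mathbb P_{p^\gamma}\le(\mathbb P_p)^\gamma$ for $\gamma\ge1$ [22, Theorem 2.38]. This extends (23) to all $p\le p_1$. ∎

### 4.3 The escape time

**Proof of Theorem 1(b).** Here $p\le p_1$. Take $K$ and $B$ from Lemma 7 with $\delta=\eta/40$, and put

$$
\mathcal A=\{x:|K\setminus x|<J\},\qquad \mathcal S=\{x:|K\setminus x|=J\}.
$$

The dominating sets with $K\setminus x=\mathcal J$ have total weight at most $z^{k-J}(1+z)^{n-k}\Theta_p(\mathcal J)$. The supersets of $K\cup B$ lie in $\mathcal A$ and have total weight at least $z^k(1+z)^{n-k}p^{|B|}$. Since $p\le z$ and $p\le\ell/d$,

$$
\frac{\pi_\beta(\mathcal S)}{\pi_\beta(\mathcal A)}\le\ell^{6J}p^{\eta J/4-|B|}\le e^{-\beta\eta J/5}.
$$

Start from $\pi_\beta(\cdot\mid\mathcal A)$. After each ring the law is at most $\pi_\beta/\pi_\beta(\mathcal A)$, and leaving $\mathcal A$ requires a visit to $\mathcal S$. So the probability of leaving by time $t$ is at most $nt\,e^{-\beta\eta J/5}$. With $c=\eta/(20d\ell^4)$, some start in $\mathcal A$ remains there until time $e^{c\beta n}$ with probability at least $1-e^{-c\beta n}$.

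For the mixing time we also need $\pi_\beta(\mathcal A)$ to be small. Lemma 7 with $\delta/2$ gives a dominating set of size at most $k-2J$. Comparing the weight of $\mathcal A$ with that of the supersets of this set gives $\pi_\beta(\mathcal A)\le(\ell^6z)^J=o_n(1)$. Hence $t_{\rm mix}\ge e^{c\beta n}$. ∎

## 5 Discussion

For large degree, the ergodic high temperature picture of the MDS problem holds for every initial condition up to $\beta_m=\ln d-\ln\ln\ln d$ and fails beyond it, apart from a window of width $o(1/\ln\ln d)$. Both bounds come from the same quantity, the $\ell^2$ private neighbors of a typical member of a nearly minimum dominating set. Inequality (13) shows that no state can do better, and Lemma 7 shows that this value is attained.

The first traps have negligible Gibbs weight. By Theorem 1(c), a simulation started in equilibrium, such as that of [1], does not see them.

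Three questions remain open here. Our upper bound on the mixing time is subexponential, and we have not proved a polynomial one. Part (c) separates $\beta_m$ from the divergence of the equilibrium relaxation time, but does not locate that divergence. The proofs need very large $d$ and say nothing about the degrees 3 to 10 studied in [1].

## A Properties of the regular random graph

**Proof of Lemma 2.** Friedman's theorem [23] says that, for fixed $\epsilon>0$ and with high probability, all nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{d-1}+\epsilon$. This gives (G1).

It suffices to prove (G2) and (G3) for indicators of sets. For general functions, sample the sets independently at each vertex, disjointly in the case of (G2). All relevant counts have variance $O(n)$, so some outcome puts them within $o(n)$ of their means.

For (G2), let $X,Y$ be disjoint, and expose the half-edges of $X$ in turn in the configuration model. The number of edges between $X$ and $Y$ is dominated by $\mathrm{Bin}\big(d|X|,\,|Y|/(n-2|X|)\big)$. Chernoff's bound and a union bound over sets of the given sizes prove (G2).

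For (G3), fix $K$ of size $Tn/d$. Let $N_i$ count the vertices outside $K$ with exactly $i$ edges to $K$. Condition on the fraction $q$ of outside half-edges that are matched into $K$. Then $q\le|K|/(n-|K|)$, and we may assume $q>0$.

These half-edges form a uniform subset of their size. At the cost of a factor $dn+1$ in probability, we may instead select them independently with probability $q$. An outside vertex then has no selected half-edge with probability $a_0=(1-q)^d$, and exactly one with probability $a_1=dq(1-q)^{d-1}$.

If $dq\le\ell$, define $\theta$ by $(e^\theta-1)a_1=(1-1/\ell)a_0$. Then

$$
\mathbb E\,e^{\theta N_1-N_0\ln\ell}=1,\qquad 
\frac1\theta\le1+\frac{dq}{(1-q)(1-1/\ell)}\le\min\{T,\ell\}+3. \tag{A.1}
$$

There are at most $e^{(T\ell+1)n/d}$ sets of this size. So, with high probability, all of them satisfy $\theta N_1\le N_0\ln\ell+(T\ell+2)n/d$. This is (G3).

If $dq>\ell$, then $T\ge\ell/2$ and $a_1\le2\ell/d$. Thus

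$$
\mathbb E\,e^{N_1}\le e^{4\ell n/d}. \tag{A.2}
$$

The same union bound gives $w_1\le4\ell+T\ell+2$, which also implies (G3). ∎

**Proof of Lemma 5.** The measure $\pi_\beta$ is the product measure $\mathbb P_p$ conditioned on domination. Under $\mathbb P_p$, the size $Tn/d$ has probability $\exp(-L(T)n/d+o(n))$, where $L(T)=d\,\mathrm{KL}(\mathrm{Ber}(T/d)\|\mathrm{Ber}(p))$. The function $L$ vanishes at $dp$ and increases beyond it, with $L'\le\ln\ell$ on $[dp,2\ell]$. In particular, $L(\ell)\le\ell\ln\ell$.

In any $d$-regular graph, Harris's inequality gives $\mathbb P_{\ell/d}(\text{dominating})\ge e^{-2n/d}$. Under the same measure, $|T-\ell|>4\sqrt\ell$ has probability at most $2e^{-5n/d}$. So for some $T$ within $4\sqrt\ell$ of $\ell$, a fraction at least $e^{-3n/d}$ of the sets of size $Tn/d$ is dominating. Hence

$$
\mathbb P_p(\text{dominating})\ge\exp\Big(-\big(L(\ell)+5\sqrt\ell\ln\ell\big)\frac nd\Big). \tag{A.3}
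$$

Now fix a set of size $Tn/d$ and let the graph be random. If $T\le\ell-3\ln\ell$, then $a_0\ge(1-o(1))\ell^3/d$, so the set is dominating with probability at most $e^{-\ell^3n/(2d)}$.

For larger $T$ we have $L(T)\ge L(\ell)-3(\ln\ell)^2$. By (A.1) with $N_0=0$, and by (A.2), the set belongs to $\mathcal P$ with probability at most $n^{O(1)}\exp\big(-\ell^{7/4}n/((\ell+3)d)\big)$. Summing over sizes,

$$
\mathbb E_G\,\mathbb P_p(\mathcal P)\le\exp\Big(-\big(L(\ell)+\tfrac12\ell^{3/4}\big)\frac nd\Big).
$$

Markov's inequality and (A.3) finish the proof. ∎
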